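# Harmonic Outer Products Reach the Capacity of a Well-Conditioned Attention Head in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head of dimension $d$ that retrieves one designated position per sequence can store order $d^2/\log d$ associations on random spherical representations. We show that an explicit construction stores an unbounded factor more if it may choose where to attend. Suppose the sequence length $S$ lies between two positive powers of $d$, the vocabulary size $N$ is polynomial in $d$, and the output tokens are distinct. For every fixed $\varepsilon\in(0,1)$, a randomized polynomial-time procedure builds one softmax head that, with high probability, stores all of

$$(1-\varepsilon)\,\frac{d^2\log\log d}{2\log N}$$

associations. Apart from a random initial term and small corrections, its query-key matrix is a sum of outer-product memories with harmonic weights. We also prove that the leading constant is optimal among *well-conditioned* heads, whose norms and decoding margin are at most polylogarithmically worse than those of the designated-position construction. Our head belongs to this class, so within it unlimited computation gains nothing to leading order.

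## 1 Introduction

An attention head has two places to keep information. Its query-key (QK) circuit decides which positions are read, and its output-value (OV) circuit turns their contents into a prediction (Elhage et al., 2021). How many associations can be written into these two matrices by an efficient procedure?

*A Probabilistic Account of Associative Memory of a Single Attention Head* (Anonymous, 2027), which we call the source paper, gives every sequence-position pair an independent spherical representation. One outer-product matrix retrieves a designated position, and a second maps it to the output token. This stores $\Omega(d^2/\log d)$ associations. The source paper reports the same law for trained heads and leaves matching upper bounds open.

Recent sharp thresholds indicate that optimizing either step of such a head changes only the constant (Barnfield et al., 2026; Giorlandino et al., 2026). However, position-specific representations offer another resource. Among the many positions of a sequence, some point slightly toward the desired output by chance. A head that finds and averages enough of them hardly needs a trained decoder. The difficulty is to make one QK matrix do this for all sequences, which is a nonconvex problem.

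We keep the architecture, data distribution and decoding rule of the source paper, and **drop only the requirement that attention land on a position prescribed in advance**. Put

$$T^\star:=\frac{d^2\log\log d}{2\log N}.$$

For polynomially growing $S$ and $N$ and distinct outputs, we show:

- A gradient-free procedure with fewer than $\log d$ rounds of outer-product updates stores $(1-\varepsilon)T^\star$ associations without error, with high probability (Theorem 3). At $N=T$, the quantity $T^\star$ is $\log\log d$ times the capacity of an optimal linear memory.
- With high probability, no well-conditioned head stores $(1+\varepsilon)T^\star$ associations, however it is computed (Theorem 4).

## 2 Related Work

**Memorization by attention.** Nichani et al. (2025) analyze outer-product memories inside Transformers up to polylogarithmic factors. Mahdavi et al. (2024) and Dana et al. (2024) give attention-only constructions that store order $d$ examples per head. The former already uses the attention weights themselves to fit labels.

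**Sharp linear thresholds.** The closest results are those of Barnfield et al. (2026) and Giorlandino et al. (2026). For Gaussian embeddings and $N=T$, the first proves that the optimal linear memory has threshold $d^2=2T\log T$. The second proves the same threshold when every cue has its own $T$ independent candidates, which is the Gaussian form of designated-position retrieval. This is why we let the construction choose its positions. Table 1 compares the results.

**Techniques.** Repairing a few errors on reserved coordinates is taken from Barnfield et al. (2026), and multistage constructions of this type go back to Kim & Roche (1998). Successive selection with decreasing weights is inspired by sparse regression codes (Joseph & Barron, 2014; Venkataramanan et al., 2014). We analyze it by Gaussian conditioning, as in Bolthausen (2014). The upper bound uses the PAC-Bayesian perturbation method (McAllester, 2003; Neyshabur et al., 2018) at two scales.

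## 3 Preliminaries

Write $d=d_h$ and $\ell=\log d$, and let $|\cdot|$ be the Euclidean norm. Constants $c,C$ may depend on the fixed parameters, and $d$ is always large. A quantity is *negligible* if it is $O(\ell^{-r})$ for every fixed $r$. "With high probability" (w.h.p.) means with probability tending to one.

We write $X\prec a$, or $X=O_\prec(a)$, if $(\mathbb E|X|^p)^{1/p}\le Cp^Ca$ for all $p\ge1$, uniformly in all indices. Such bounds add and multiply, by the inequalities of Minkowski and Hölder. A conditionally centered Gaussian with variance $\prec a^2$ is $\prec a$. By Markov's inequality, $X\prec a$ implies that $\Pr(|X|>\ell^ca)$ is negligible for every $c>0$, and that $\Pr(|X|>\ell^{C'}a)\le e^{-\ell^2}$ for some $C'$.

We use the following standard facts (Vershynin, 2018; Tropp, 2012).

- **Spheres.** A uniform unit vector $x\in\mathbb R^r$ satisfies $\mathbb Ee^{\langle v,x\rangle}\le e^{|v|^2/2r}$. A 1-Lipschitz function of $x$ deviates from its mean by $\tau$ with probability at most $2e^{-cr\tau^2}$.
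- **Samples.** For $n\ge d$ independent uniform vectors of norm $\sqrt d$ in $\mathbb R^d$, w.h.p. the sample second moment is within $C\sqrt{d/n}$ of $I$. W.h.p. every halfspace also has empirical mass within $C\sqrt{d\ell/n}$ of its probability.
- **Contraction.** For i.i.d. vectors $X_i$,
$$\mathbb E\sup_{|v|\le1}\Big|\frac1n\sum_i|\langle X_i,v\rangle|-\mathbb E|\langle X_1,v\rangle|\Big|\le4\sqrt{\mathbb E|X_1|^2/n}.$$
- **Slepian.** Increasing the correlations of standard Gaussians makes their maximum stochastically smaller.
- **Matrix Bernstein.** A sum of independent centered $d\times d$ matrices of norm at most one, with variance parameter $v$, has norm $O(\sqrt{v\ell}+\ell)$ w.h.p.

## 4 Problem Formulation

**Stored Sequences:** The representations $x_s^t$, for $t\in[T]$ and $s\in[S]$, and the unembeddings $u_1,\dots,u_N$ are independent and uniform on $\mathbb S^{d-1}$. The outputs $y_1,\dots,y_T\in[N]$ are fixed and distinct. For fixed $c_0,C_0>0$ we assume

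$$d^{c_0}\le S\le d^{C_0},\qquad T\le N\le d^{C_0}.\tag{1}$$

At the loads considered below, this gives $N\ge d^{2-o(1)}$ and $\log N\asymp\ell$.

**Decoding Criterion:** The head computes

$$\alpha^t=\operatorname{softmax}\big((x_S^t)^\top W_{QK}x_s^t\big)_{s\in[S]},\qquad z^t=W_{OV}\sum_s\alpha_s^tx_s^t.$$

It *memorizes* the data if its margin $\min_t\min_{j\ne y_t}\langle u_{y_t}-u_j,z^t\rangle$ is positive.

**Well-Conditioned Heads:** For a constant $A$, a memorizing head is *$A$-conditioned* if

$$\|W_{QK}\|_F\le d\ell^A,\qquad\|W_{OV}\|_{\rm op}\le1,\qquad\text{margin}\ge d^{-1/2}\ell^{-A}.$$

The construction of the source paper has these properties when its attention scale is $O(\log d)$ and its conditions hold with constant slack. Its normalization constant is $O(\sqrt d)$, so its margin is $\Omega(d^{-1/2})$.

## 5 Our Approach

We first give the calculation behind the construction. Let $k\approx d^2/T$. An outer-product memory can raise one chosen score per sequence by $p$, while adding noise of variance $p^2/k$ to the other scores. Normalize the total variance to $\Sigma=2\log S$, so that the largest unselected score ends near $\Sigma$.

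Let round $i$ raise a score by $k/i$. The variance still to be added is then at most about $\sum_{j\ge i}k/j^2\approx k/i$. It follows that at least about $e^{k/2i}$ positions currently lie at depth $k/i$ below $\Sigma$. One of them has a standard Gaussian correlation of about $\sqrt{k/i}$ with the desired output, and we raise that one.

After $n$ rounds, a weighted average of the selected positions has squared correlation about $k\log n$. Decoding requires $2\log N$, and almost $\log d$ rounds are possible. This gives $T^\star$.

**Parameters:** Fix $\varepsilon\in(0,1)$, and set $T=\lfloor(1-\varepsilon)T^\star\rfloor$, $\gamma=\varepsilon/5$, $R=\lceil20/\gamma\rceil$ and $m=\lfloor d/\log\ell\rfloor$. Reserve $R+3$ disjoint blocks of $m$ coordinates, with projections

$$\Pi_1,\dots,\Pi_R,\quad\Pi_{\rm val},\quad\Pi_{\rm QK},\quad\Pi_{\rm OV}.$$

The remaining *main block* has projection $\Pi_0$ and dimension $D=(1-o(1))d$. Define

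$$k=\frac{dD}{T}\asymp\frac{\ell}{\log\ell},\quad n_0=\lceil\ell^\gamma\rceil,\quad n=\lfloor\ell^{1-\gamma}\rfloor,\quad\Sigma=2\log S,\quad\Delta=\ell^{\gamma/4},\quad\beta=\ell^2.$$

For $n_0<i\le n$, put

$$p_i=k/i,\qquad\sigma_i=\sqrt k/i,\qquad a_i=\sqrt{(1-\gamma)p_i}.$$

Choose $\sigma_{n_0}>0$ so that $\sum_{i=n_0}^n\sigma_i^2=\Sigma$. Then $\Delta^2\le p_i=o(\Sigma)$, and

$$|a|^2=(1-\gamma)(1-2\gamma+o(1))\,k\log\ell\ge2(1+\gamma)\log N.\tag{2}$$

**Gaussian Representations:** For $s<S$, multiply $x_s^t$ by an independent $\chi_d$ variable to obtain $g_s^t\sim N(0,I_d)$. Set $q_t=g_S^t=\sqrt d\,x_S^t$. The *score* of $(t,s)$ under a matrix $W$ is $q_t^\top Wg_s^t$. Define

$$\bar u_j=\frac{\Pi_{\rm val}u_j}{|\Pi_{\rm val}u_j|},\qquad h_s^t=\langle\bar u_{y_t},g_s^t\rangle.$$

The Gaussian vectors are used only to compute the weights. The head itself receives the original unit vectors.

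### 5.1 Attention Selection

Fix disjoint groups $G_i\subset[S-1]$ of size $\lfloor(S-1)/n\rfloor$, for $n_0<i\le n$. Each round $i=n_0,\dots,n$ produces vectors $v_{t,i}$ in the main block and sets

$$W_i=\frac1{\sqrt{TdD}}\sum_tq_tv_{t,i}^\top,\qquad w_{t,i}=W_i^\top q_t.$$

Let $e_{t,n_0},e_{t,n_0+1},\dots$ be the Gram–Schmidt orthonormalization of $w_{t,n_0},w_{t,n_0+1},\dots$. Let $P_{t,i}$ project onto the span of the $e_{t,j}$ with $j<i$, and put

$$Q_{t,i}=\Pi_0-P_{t,i},\qquad\xi_{s,j}^t=\langle e_{t,j},g_s^t\rangle,\qquad Y_{s,i}^t=\sum_{j=n_0}^{i-1}\sigma_j\xi_{s,j}^t.$$

In round $n_0$, the $v_{t,n_0}$ are fresh standard Gaussian vectors in the main block. In round $i>n_0$, call $s\in G_i$ *eligible* for sequence $t$ if

$$\Sigma-p_i-1\le Y_{s,i}^t\le\Sigma-p_i\qquad\text{and}\qquad h_s^t\ge a_i.$$

Select the first eligible position $s(t,i)$, or the first member of $G_i$ if none is eligible. With a fresh standard Gaussian vector $\tilde v_{t,i}$, set

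$$v_{t,i}=Q_{t,i}\,g^t_{s(t,i)}+P_{t,i}\,\tilde v_{t,i}.$$

The result of these rounds is the harmonic sum

$$W^{(0)}=\sigma_{n_0}W_{n_0}+\sqrt k\sum_{i=n_0+1}^n\frac{W_i}{i}.$$

In the next two propositions we condition on the unembeddings and on queries satisfying

$$\Big\|\frac1T\sum_tq_tq_t^\top-I\Big\|_{\rm op}\le d^{-1/3},\tag{3}$$

which holds w.h.p.

**Proposition 1 (Selection).** *For each $t$ and $n_0<i\le n$, an eligible position exists with probability at least $1-e^{-\ell^2}$. The score of $(t,s(t,i))$ under $W^{(0)}$ is $\Sigma+O_\prec(\sqrt{p_i})$.*

### 5.2 Choice of the Attention Weights

We next adjust the selected scores so that their softmax weights become nearly proportional to $a_i$. For $\rho=1,\dots,R$, compute residuals and update by

$$r_{t,i}=\Sigma+\Delta+\frac{\log a_i}{\beta}-q_t^\top W^{(\rho-1)}g^t_{s(t,i)},$$

$$W^{(\rho)}=W^{(\rho-1)}+\frac1{dm}\sum_{t,i}r_{t,i}\,q_t\big(\Pi_\rho g^t_{s(t,i)}\big)^\top.$$

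Call sequence $t$ *good* if:

- all its selected positions were eligible;
- its residuals under $W^{(R)}$ have absolute value at most $\ell^{-4}$;
- all its unselected positions, including $S$, have score at most $\Sigma+\Delta/2$ under $W^{(R)}$.

**Proposition 2 (Score gap).** *Each sequence is good except with negligible probability. W.h.p., $\|W^{(R)}\|_F\le\ell/2$ and all scores under $W^{(R)}$ have absolute value at most $\ell^{C_1}$, for a constant $C_1\ge1$.*

## 6 Decoder and Capacity

The decoder starts from the fixed matrix $V_0=\sqrt{d/m}\,\Pi_{\rm val}$, which does not depend on the data. After rescaling, a good sequence has target logit at least $|a|-o(1)$, while its competitors are essentially standard Gaussian. By (2), all but a negligible fraction of sequences are decoded correctly. We store the exceptions by outer products on the two remaining blocks.

**Theorem 3 (Polynomial-time memorization).** *Fix $\varepsilon\in(0,1)$, and assume (1) with $T=\lfloor(1-\varepsilon)T^\star\rfloor$. A randomized algorithm outputs, w.h.p., a $4$-conditioned head that memorizes all $T$ associations. It uses*

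$$O\big(Td(d+S)\log d+TNd\big)$$

*real operations, counting elementary functions and Gaussian samples as single operations.*

**Theorem 4 (Optimality).** *Fix $\varepsilon,A>0$, and assume (1) with $T\ge(1+\varepsilon)T^\star$. W.h.p., no $A$-conditioned head memorizes the data.*

The propositions are proved in Appendices A and B, and the theorems in Appendices C and D.

## 7 Conclusion

Under (1), for every fixed $A\ge4$, the capacity of $A$-conditioned heads is $(1+o(1))T^\star$, and it is attained in polynomial time. The gain over $d^2/\log d$ comes from using the QK circuit to assemble the answer from many positions.

The results are asymptotic. The construction needs very large $d$, and we make no empirical claim. It remains open whether gradient descent reaches $T^\star$, and whether Theorem 4 holds without the conditioning assumption.

## A Proof of Proposition 1

**Independence:** Put $\tilde\xi_{s,j}^t=\xi_{s,j}^t$ for $s<S$, unless $s$ was selected for $t$ in a round $i\le j$. In that case, let $\tilde\xi_{s,j}^t$ be a fresh standard Gaussian. We claim that all the $v_{t,i}$ and $\tilde\xi_{s,j}^t$ are mutually independent standard Gaussians, independent of the reserved blocks.

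Condition on the reserved blocks, and reveal in order

$$v_{\cdot,n_0},\quad\tilde\xi_{\cdot,n_0},\quad v_{\cdot,n_0+1},\quad\tilde\xi_{\cdot,n_0+1},\quad\dots$$

We maintain the following invariant. Before round $i$, the vectors $Q_{t,i}g_s^t$ at unselected positions $s<S$ are conditionally independent standard Gaussians in the ranges of the $Q_{t,i}$.

The selections in round $i$ depend only on revealed quantities. Hence the $v_{t,i}$ are conditionally independent standard Gaussians, independent of the vectors that remain unselected. Revealing them determines $e_{t,i}$, a unit vector in the range of $Q_{t,i}$. Revealing the coordinates along $e_{t,i}$ then gives independent standard Gaussians and restores the invariant. This proves the claim.

In particular, for fixed $t$ the $w_{t,i}$ are independent with law $N(0,\nu_t^2\Pi_0/D)$, where by (3)

$$\nu_t^2=\frac1{Td}\sum_{t'}\langle q_t,q_{t'}\rangle^2=1+O(d^{-1/3}).\tag{4}$$

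**Existence of an Eligible Position:** No member of $G_i$ is selected before round $i$. Therefore the pairs $(Y_{s,i}^t,h_s^t)$, $s\in G_i$, are i.i.d., with independent centered Gaussian components. The variance of $Y_{s,i}^t$ lies between $\Sigma-k/(i-1)$ and $\Sigma$. Since $i\to\infty$ and $p_i=o(\Sigma)$,

$$\frac{(\Sigma-p_i)^2}{\Sigma-k/(i-1)}=\Sigma-p_i+o(p_i).$$

Using $S=e^{\Sigma/2}$, the expected number of eligible positions is at least

$$\ell^{-C}S\exp\Big(-\frac{\Sigma-p_i+o(p_i)}2-\frac{a_i^2}2\Big)=\ell^{-C}e^{(\gamma/2-o(1))p_i}\ge\ell^2.$$

The last step uses $p_i\ge\ell^{\gamma/2}$. By independence, there is no eligible position with probability at most $e^{-\ell^2}$.

The indicator of this failure is $\prec\ell^{-2}$, and $\max_{s\in G_i}|Y_{s,i}^t|\prec\ell$. Thus

$$Y^t_{s(t,i),i}=\Sigma-p_i+O_\prec(1).\tag{5}$$

**The Selected Score:** Fix $t$ and suppress it. Write $s=s(t,i)$ and $w=\sum_j\sigma_jw_j$. Since $\Pi_0g_s=\sum_{j<i}\xi_{s,j}e_j+Q_iv_i$, the score is

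$$\sum_{j<i}\xi_{s,j}\langle w,e_j\rangle+\sigma_i\langle w_i,Q_iv_i\rangle+\sum_{j>i}\sigma_j\langle w_j,Q_iv_i\rangle.\tag{6}$$

By (4) and independence of the $w_j$,

$$\langle w,e_j\rangle=\sigma_j|Q_jw_j|+\sum_{j'>j}\sigma_{j'}\langle w_{j'},e_j\rangle=\sigma_j+O_\prec(d^{-1/4}).$$

Also $\max_{s',j}|\tilde\xi_{s',j}|\prec\sqrt\ell$. Hence the first term of (6) is $Y_{s,i}+O_\prec(1)$.

In $\langle w_i,Q_iv_i\rangle$, sequence $t$ itself contributes $\sqrt k\,|Q_iv_i|^2/D=\sqrt k+O_\prec(1)$. The other sequences contribute a conditionally centered Gaussian of variance at most $\nu_t^2|v_i|^2/D\prec1$. The second term of (6) is therefore $p_i+O_\prec(\sigma_i)$.

The third term is conditionally centered Gaussian with variance $\prec\sum_{j>i}\sigma_j^2\le p_i$. Combining the three terms with (5) proves the proposition. ∎

## B Proof of Proposition 2

**Contraction of the Residuals:** Proposition 1 and $\Delta^2\le p_i$ show that initially $\sum_ir_{t,i}^2\prec k\log\ell$. Suppose that before step $\rho$ we have $\sum_ir_{t,i}^2\prec\mathcal B$ for every $t$. By (4),

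$$\mathcal V_t:=\frac1{d^2m}\sum_{t',i}r_{t',i}^2\langle q_t,q_{t'}\rangle^2\prec\frac{\mathcal B\log\ell}{k}.$$

The vectors $\Pi_\rho g_s^t$, $s<S$, are independent of everything used so far. Conditionally on that information,

$$(W^{(\rho)}-W^{(\rho-1)})^\top q_t\sim N(0,\mathcal V_t\Pi_\rho/m).\tag{7}$$

Condition also on $g'=\Pi_\rho g^t_{s(t,i)}$. The new residual is $r_{t,i}(1-|g'|^2/m)$ plus a centered Gaussian of variance at most $\mathcal V_t|g'|^2/m$. The new sum of squared residuals is thus

$$\prec\mathcal B\Big(\frac1m+\frac{n\log\ell}{k}\Big)\le\mathcal B\ell^{-\gamma/2}.$$

After the constant number $R$ of steps, this sum is $\prec\ell^{-9}$. All residuals of a given sequence are therefore at most $\ell^{-4}$ in absolute value, except with negligible probability.

**Unselected Positions:** Put $w=(W^{(0)})^\top q_t$ and $w'=(W^{(R)}-W^{(0)})^\top q_t$. We have $w\sim N(0,\Sigma\nu_t^2\Pi_0/D)$, and (7) gives $|w'|^2\prec\log^2\ell$. Hence the event

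$$\mathcal H=\{|w|^2\le\Sigma+1,\ |w'|^2\le\Delta/2\}$$

fails with negligible probability.

If $s<S$ is unselected, its score equals

$$\sum_j\langle w,e_{t,j}\rangle\tilde\xi_{s,j}^t+\langle w',g_s^t\rangle.$$

On this event, the construction never uses blocks $1,\dots,R$ of $g_s^t$. Integrate over these blocks first, and then use the independence of $\tilde\xi$ from the $v$'s. This gives

$$\mathbb E\big[e^{\text{score}}\,\mathbf 1_{\mathcal H}\,\mathbf 1\{s\text{ unselected}\}\big]\le e^{\Delta/4+(\Sigma+1)/2}.$$

By Markov's inequality and a union bound over $S=e^{\Sigma/2}$ positions, the probability that $\mathcal H$ holds and some such score exceeds $\Sigma+\Delta/2$ is at most $2e^{-\Delta/4}$. This is negligible.

The score at position $S$ is $\langle w+w',q_t\rangle\prec\sqrt\ell$, by the law of $w$ and (7). It exceeds $\Sigma\asymp\ell$ with negligible probability. Thus each sequence is good except with negligible probability.

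**Uniform Bounds:** The estimates above show that all selected and unselected scores are $\prec\ell$. A union bound gives the constant $C_1$. By (3),

$$\|W^{(R)}\|_F^2\le\frac2T\sum_t|(W^{(R)})^\top q_t|^2.$$

The right side has expectation $O(\ell)$, so Markov's inequality finishes the proof. ∎

## C Proof of Theorem 3

**Lemma 5 (Repair).** *Let $\mathcal A$ be a family of polynomially many unit vectors with pairwise inner products $O(\sqrt{\ell/d})$. Let $f_t$, $t\in E$, be distinct members, where $|E|/d^2$ is negligible. Let $b_t$ be independent uniform unit vectors in $\mathbb R^m$, and set $H=\sum_{t\in E}f_tb_t^\top$. Consider polynomially many unit vectors $b$, each equal to some $b_t$ or independent of all of them. W.h.p., uniformly over $f\in\mathcal A$ and these $b$,*

$$f^\top Hb=\mathbf 1\{(f,b)=(f_t,b_t)\text{ for some }t\in E\}+\text{a negligible error}.$$

*Proof.* Condition on $b$. If $b=b_t$, the corresponding term is $\langle f,f_t\rangle$. The other terms form a centered sub-Gaussian sum with variance proxy at most $(1+C|E|\ell/d)/m$, which is negligible. A union bound costs a factor $O(\sqrt\ell)$. ∎

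**The Query-Key Matrix:** Let $E_1$ be the set of sequences that are not good. By Proposition 2 and Markov's inequality, $|E_1|/T$ is negligible w.h.p. Form $H_1$ as in Lemma 5, with $E=E_1$, $f_t=x_S^t$, and $b_t$ the direction of the unused vector $\Pi_{\rm QK}g_1^t$. Set

$$W=W^{(R)}+\frac{\ell^{C_1+1}}{\sqrt{dm}}H_1,\qquad W_{QK}=\beta d\,W.$$

For $t\in E_1$, the score of position 1 rises by $(1+o(1))\ell^{C_1+1}$. All other scores change negligibly. Since $\mathbb E[\|H_1\|_F^2\mid E_1]=|E_1|$, we also have $\|W_{QK}\|_F\le d\ell^3$ w.h.p.

The actual attention logit is the score multiplied by $\beta\sqrt d/|g_s^t|$. W.h.p. this factor is $\beta(1+O(d^{-1/3}))$ for all $(t,s)$. Consequently,

$$\sqrt d\sum_s\alpha_s^tx_s^t=c_t\big(\bar g_t+O(e^{-\ell^2/2})\big),\qquad\bar g_t=\sum_{s<S}\phi_s^tg_s^t,\tag{8}$$

where $|\phi^t|=1$ and $c_t\ge1/(2\sqrt n)$. Here $\phi^t$ is the normalized restriction of $(\alpha_s^t/|g_s^t|)_s$ to position 1 if $t\in E_1$, and to the selected positions otherwise. In the second case,

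$$\phi^t_{s(t,i)}=\frac{a_i}{|a|}\big(1+O(\ell^{-2})\big).$$

**The Fixed Decoder:** W.h.p., for all $j\ne j'$, all $t$ and all $s<S$,

$$\sqrt{d/m}\,|\Pi_{\rm val}u_j|=1+O(d^{-1/3}),\quad|\langle\bar u_j,\bar u_{j'}\rangle|\le d^{-1/3},\quad|\langle\bar u_j,g_s^t\rangle|\le C\sqrt\ell.$$

Every logit $\langle u_j,V_0\bar g_t\rangle$ is then at most $C\sqrt{n\ell}\le\ell$ in absolute value. For good $t$, it equals $\langle\bar u_j,g_t^\circ\rangle+o(1)$, where

$$g_t^\circ=\sum_i\frac{a_i}{|a|}g^t_{s(t,i)}.$$

Eligibility gives $\langle\bar u_{y_t},g_t^\circ\rangle\ge|a|$.

The selections depend on the value block of $g_s^t$, $s<S$, only through $h_s^t$. The component of $\Pi_{\rm val}g_t^\circ$ orthogonal to $\bar u_{y_t}$ is therefore standard Gaussian. Except with probability $N^{-\gamma/2}$, all competing logits are at most $\sqrt{(2+\gamma)\log N}+o(1)$.

Let $E_2$ be the set of $t$ for which $V_0\bar g_t$ has margin less than 1. By (2) and Markov's inequality, $|E_2|/T$ is negligible w.h.p.

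**The Output-Value Matrix:** Let $b_t$ now be the direction of $\Pi_{\rm OV}\bar g_t$. Everything so far depends on the vectors $\Pi_{\rm OV}g_s^t$, $s<S$, only through their norms. By rotation invariance, the $b_t$ are independent and uniform, conditionally on $E_2$ and the unembeddings. Moreover, $|\Pi_{\rm OV}\bar g_t|=(1+o(1))\sqrt m$ for all $t$ w.h.p., because $\bar g_t$ combines at most $n$ vectors whose blocks have pairwise inner products $O(\sqrt{m\ell})$.

Set

$$H_2=\sum_{t\in E_2}u_{y_t}b_t^\top,\qquad V=V_0+\frac{\ell^2}{\sqrt m}H_2,\qquad W_{OV}=V/\ell^3.$$

By Lemma 5, the target logits in $E_2$ rise by $(1+o(1))\ell^2$, and all other logits change negligibly. Every $V\bar g_t$ therefore has margin at least $1/2$.

The matrix Bernstein variance of $H_2$ is at most $\max\{2T/d,T/m\}\le d$. Hence $\|H_2\|_{\rm op}=O(\sqrt{d\ell})$ and $\|W_{OV}\|_{\rm op}\le1$. By (8), the final margin is at least $\ell^{-4}d^{-1/2}$.

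Each round or correction costs $O(Td(d+S))$ operations, and finding $E_2$ costs $O(TNd)$. ∎

## D Proof of Theorem 4

By discarding sequences, assume $T=\lceil(1+\varepsilon)T^\star\rceil$. In this appendix, $\gamma>0$ is a small constant chosen at the end, and

$$\omega=(\log\ell)^{1/8},\qquad L=\sqrt\ell\log\ell,\qquad K=\lceil\ell/\sqrt{\log\ell}\,\rceil.$$

Write $q_t=\sqrt d\,x_S^t$ and $\bar x_s^t=\sqrt d\,x_s^t$. We describe a head by $W=W_{QK}/d$ and $V=W_{OV}$. In these units, an $A$-conditioned head has $\|W\|_F\le\ell^A$ and margin at least $\ell^{-A}$. Put $\sigma_V=\|V\|_F/\sqrt d$.

A fine perturbation will show that most target logits of a memorizing head are unusually large. A coarse perturbation will then count how many large logits are possible.

### D.1 Two Uniform Bounds

**Lemma 6.** *W.h.p. the following statements hold.*

*(a) Distinct unembeddings, and distinct representations, have inner products $O(\sqrt{\ell/d})$. For $|v|\le4$ and $\tau\ge d^{-1/5}$, at most $32/\tau^2$ labels have $|\langle u_j,v\rangle|\ge\tau$.*

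*(b) For every $V$ with $\|V\|_{\rm op}\le2$, all but $d^{3/2}$ labels satisfy $\big||V^\top u_j|-\sigma_V\big|\le d^{-1/8}$.*

*(c) Uniformly over matrices $M\ne0$, all but $o(T)$ sequences satisfy*

$$|Mq_t|\ge\|M\|_F/\omega,\qquad|\langle u_{y_t},Mq_t\rangle|\le\omega\|M\|_F\sqrt{d/T},$$

*and have $N^{1-o(1)}$ labels $j$ with $\langle u_j,Mq_t\rangle\ge\langle u_{y_t},Mq_t\rangle$.*

*Proof.* (a) The first claim is a union bound. If $r$ labels meet the threshold, summing their vectors with suitable signs gives $r^2\tau^2\le16(r+Cr^2\sqrt{\ell/d})$. This implies the second claim.

(b) For fixed $V$, each label independently deviates by more than $d^{-1/8}/2$ with probability at most $2e^{-cd^{3/4}}$. More than $d^{3/2}$ labels do so with probability at most $e^{-c'd^{9/4}}$. Take a union bound over a $1/d$-net in operator norm, which has size $e^{O(d^2\ell)}$.

(c) By the halfspace bound, every slab $\{q:|\langle q,v\rangle|\le8|v|/\omega\}$ with $v\ne0$ contains $o(T)$ queries. Take $v=M^\top g$ with $g$ standard Gaussian. The Paley–Zygmund inequality gives $|v|\ge\|M\|_F/2$ with probability at least $3/16$. If $|Mq_t|<\|M\|_F/\omega$, Chebyshev's inequality then puts $q_t$ in the slab with probability at least $1/8$. Averaging over $g$ proves the first claim.

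Contraction, applied to the matrices $u_{y_t}q_t^\top$, gives

$$\mathbb E\sup_{\|M\|_F\le1}\frac1T\sum_t|\langle u_{y_t},Mq_t\rangle|\le5\sqrt{d/T}.$$

Two applications of Markov's inequality, each losing $\sqrt\omega$, prove the second claim.

For the remaining sequences, the cosine between $u_{y_t}$ and $Mq_t$ is at most $\omega^2\sqrt{d/T}=o(\sqrt{\ell/d})$. The corresponding spherical cap has measure $d^{-o(1)}$. The halfspace bound for the unembeddings gives the last claim. ∎

From now on we condition on the queries and unembeddings. The letters $G,G'$ denote independent $d\times d$ standard Gaussian matrices.

**Lemma 7.** *Fix $B,b,B',b'>0$. Suppose that, for each $(W,V)$, the event $\mathcal E_t(W,V)$ depends only on $(x_s^t)_{s<S}$ and has probability at most $p$. Let $F(W,V)$ count the events that occur. With probability at least $1-e^{-T}$, all $(W,V)$ with $\|W\|_F\le B$ and $\|V\|_F\le B'$ satisfy*

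$$\log\frac1p\cdot\mathbb E_{G,G'}F\Big(W+\frac bdG,\ V+\frac{b'}dG'\Big)\le\frac{d^2}2\log\Big[\Big(1+\frac{B^2}{b^2}\Big)\Big(1+\frac{B'^2}{b'^2}\Big)\Big]+2T.$$

*Proof.* Let $\pi$ give the two matrices independent centered Gaussian entries, with variances $(B^2+b^2)/d^2$ and $(B'^2+b'^2)/d^2$. Independence over $t$ gives $\mathbb E\,p^{-F}\le2^T$. Thus $\int p^{-F}d\pi\le e^{2T}$ with the stated probability.

For every law $\nu$, the entropy inequality gives

$$\log(1/p)\int F\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int p^{-F}d\pi.$$

For the perturbed law, the Gaussian formula for relative entropy is at most the first term on the right side of the lemma. ∎

### D.2 Regular Sequences

Fix $(W,V)$ and $t$, and suppress $t$. Put $w=W^\top q$ and $\hat w=w/|w|$, and let $P$ project onto $w^\perp$. Parameters for which $w$ or some $V^\top u_j$ vanishes have Gaussian measure zero and may be ignored. For the rest of the proof, **$\alpha$ is the softmax over $s<S$ only**. Define

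$$\hat\alpha=\alpha/|\alpha|,\qquad Z_s=\langle\hat w,\bar x_s\rangle,\qquad\zeta=\sum_{s<S}\hat\alpha_sP\bar x_s.$$

Given the $Z_s$, the vectors $P\bar x_s$ are independent and rotation invariant in $w^\perp$, with sub-Gaussian variance proxy at most $d/(d-1)$.

Call a label $j\ne y$ a *competitor* if

$$\langle u_j,Vq\rangle\ge\langle u_y,Vq\rangle,\qquad\big||V^\top u_j|-\sigma_V\big|\le d^{-1/8},\qquad|\langle V^\top u_j,\hat w\rangle|\le d^{-1/5}.$$

Let $\mathcal C$ be a largest set of competitors whose vectors $PV^\top u_j$ are nonzero and have pairwise cosines at most $\ell^{-2}$. Break ties lexicographically. This set does not depend on $(x_s)_{s<S}$.

Call the sequence *regular* if the following hold.

1. For all $j$ and $s<S$, $|Z_s|\le L$, and both $|\langle V^\top u_j,\bar x_s\rangle|$ and $|\langle V^\top u_j,\zeta\rangle|$ are at most $L|V^\top u_j|$.
2. The decreasing order statistics satisfy $Z_{(1)}-Z_{(r+1)}\ge\ell^{-1/2-\gamma/3}\log r$ for all $K\le r\le S-2$.
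3. If $|\mathcal C|\ge N^{1-\gamma}$, then for some $j\in\mathcal C$ the cosine between $PV^\top u_j$ and $\zeta$ is at least $(1-\gamma)\sqrt{2\log N/d}$.

**Lemma 8.** *Uniformly in $(W,V)$, a sequence is irregular with probability at most $p$, where $\log(1/p)/\ell\to\infty$.*

*Proof.* Property 1 follows from sub-Gaussian tails and a union bound.

For property 2, let $\bar F$ be the tail function of $Z_s$. The variables $E_s=-\log\bar F(Z_s)$ are independent standard exponentials. By memorylessness,

$$\Pr(E_{(1)}-E_{(r+1)}\le x)=(1-e^{-x})^r\le\min\{x^r,\exp(-re^{-x})\}.$$

Take $x=\ell^{-\gamma/4}\log r$. The bound is at most $\ell^{-\gamma K/5}$ for $K\le r\le\ell^4$, and at most $e^{-\ell^2}$ for larger $r$. The density of $Z_s$ is proportional to $(1-z^2/d)^{(d-3)/2}$, and its logarithmic derivative is at most $2L$ in absolute value on $[-L-1,L+1]$. Hence $-\log\bar F$ is $8L$-Lipschitz on $[-L,L]$. Property 2 follows.

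For property 3, $\zeta$ has the direction of a standard Gaussian vector in $w^\perp$. The norm of that vector is at most $\sqrt d+\ell$, except with probability $e^{-\ell^2/2}$. By Slepian's inequality, its largest inner product with the normalized vectors $PV^\top u_j$, $j\in\mathcal C$, stochastically dominates

$$\sqrt{1-\ell^{-2}}\max_{j\in\mathcal C}\eta_j+\eta_0/\ell,$$

where the $\eta_j$ are independent standard Gaussians. Except with probability $e^{-\ell^2/2}+e^{-N^c}$, we have $\eta_0\ge-\ell$ and $\max_j\eta_j\ge(1-0.9\gamma)\sqrt{2\log N}$. ∎

### D.3 The Fine Perturbation

Suppose an $A$-conditioned head exists. Put $\eta=\ell^{-A-3}$, add $\eta G/d$ to $W$, and add $\eta G'/\sqrt d$ to $V$. The right side of Lemma 7 is $O(d^2\log\ell)=O(T\ell)$. By Lemma 8, the expected number of irregular sequences is $o(T)$.

We can therefore fix a realization, again called $(W,V)$, such that:

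- only $o(T)$ sequences are irregular;
- $\|W\|_F\le2\ell^A$ and $\|V\|_{\rm op}\le2$;
- every $q_t^\top W\bar x_s^t$ and every $u_j^\top V\bar x_s^t$ has changed by at most $\eta\ell$.

For every regular sequence and each of its competitors,

$$\Big\langle V^\top(u_y-u_j),\sum_{s<S}\alpha_s\bar x_s\Big\rangle\ge\tfrac12\ell^{-A}.\tag{9}$$

Indeed, changing $V$ costs at most $2\eta\ell$ of the original margin. Position $S$ contributes nonpositively against a competitor, so removing it and renormalizing cannot reduce the gap. Changing $W$ then moves $\alpha$ by $O(\eta\ell)$ in the 1-norm, which costs $O(\eta\ell L)$ by property 1.

Apply Lemma 6(b) to $V$, and Lemma 6(c) to $V$, $W^\top$ and $VW^\top$. After discarding $o(T)$ sequences, each remaining sequence is regular and satisfies

$$|w|\ge\|W\|_F/\omega,\qquad\big||V^\top u_y|-\sigma_V\big|\le d^{-1/8},\qquad|\langle V^\top u_y,\hat w\rangle|\le d^{-2/5}.\tag{10}$$

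It also has $N^{1-o(1)}$ competitors. Part (c) supplies this many labels, and parts (a) and (b) exclude only $O(d^{3/2})$ of them.

Split the sum in (9) into its components along and orthogonal to $\hat w$. Property 1 gives

$$\tfrac12\ell^{-A}\le2L|\alpha|(\sigma_V+d^{-1/8})+2Ld^{-1/5}.$$

Hence $\sigma_V\ge\ell^{-A-2}$ and $\|\hat\alpha\|_1=1/|\alpha|\le\ell^{A+2}$. Lemma 6(a) and $|Z_s|\le L$ now give $|\zeta|=(1+o(1))\sqrt d$.

Every competitor has $|PV^\top u_j|=(1+o(1))\sigma_V$. Apply Lemma 6(a) with $v=VPV^\top u_j$ and $\tau=\ell^{-2A-7}$. It shows that each competitor has cosine above $\ell^{-2}$ with only polylogarithmically many others. Greedy selection gives $|\mathcal C|\ge N^{1-\gamma}$.

Define $f=V^\top u_y/|V^\top u_y|$ and $h_s=\langle f,\bar x_s\rangle$. Property 3, together with (9) and (10), shows that every remaining sequence satisfies

$$\sum_{s<S}\hat\alpha_sh_s\ge(1-\gamma-o(1))\sqrt{2\log N}.\tag{11}$$

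### D.4 The Coarse Perturbation

Put $a_*=(1-2\gamma)\sqrt{2\log N}$. For arbitrary parameters, define $f$, $h$, $\hat w$ and $\hat\alpha$ as above. Call a sequence *aligned* if $|\langle f,\hat w\rangle|\le d^{-1/3}$ and at least one of the following holds:

- $\|\hat\alpha\|_1\le d^{1/10}$ and $\sum_s\hat\alpha_sh_s\ge a_*$;
- the sum of $h_s^2$ over the $K$ highest-scoring positions $s<S$ is at least $a_*^2$.

For fixed parameters, condition on the $Z_s$. When $\max_s|Z_s|\le L$, replacing $h_s$ by $\langle f,P\bar x_s\rangle$ changes the first statistic, and the square root of the second, by $o(1)$. The new variables are independent, with variance proxy $1+o(1)$. Since $K=o(\ell)$, Chernoff bounds give

$$\Pr(\text{aligned})\le\big(1+(C\ell/K)^{K/2}\big)e^{-(1-o(1))a_*^2/2}+2Se^{-L^2/2}=N^{-(1-2\gamma)^2+o(1)}.\tag{12}$$

Return to the pair $(W,V)$ fixed in Section D.3. Let $B$ be the smallest number $2^r\ell^{1/2+\gamma}$, with integer $r\ge0$, that is at least $\|W\|_F$. Let $B'$ be the smallest power of two that is at least $\|V\|_F$. With fresh Gaussian matrices, put

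$$\tilde W=W+\frac bdG,\qquad\tilde V=V+\frac{b'}dG',\qquad b=B\ell^{-1/2-2\gamma},\qquad b'=B'\ell^{-\gamma}.$$

We show that the expected number of aligned sequences under $(\tilde W,\tilde V)$ is $(1-o(1))T$.

Fix one of the remaining sequences. Its scores change by centered Gaussians $\delta_s$ with covariances $b^2\langle x_s,x_{s'}\rangle$. All estimates below hold with probability tending to one over $G,G'$, uniformly in the sequence.

**Moderate Scores ($B=\ell^{1/2+\gamma}$):** Here $b=\ell^{-\gamma}$. The new attention weights are proportional to $\psi_s=\hat\alpha_se^{\delta_s-b^2/2}$. We have $\mathbb E|\psi-\hat\alpha|^2=O(b^2)$ and $\mathbb E\|\psi\|_1\le\ell^{A+2}$. By Lemma 6(a) and $|h_s|\le L$,

$$\mathbb E\Big(\sum_s(\psi_s-\hat\alpha_s)h_s\Big)^2\le CL^2b^2\big(1+\sqrt{\ell/d}\,\|\hat\alpha\|_1^2\big)=o(\ell).$$

Thus (11) persists for $\psi/|\psi|$, whose 1-norm is at most $d^{1/10}$.

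**Large Scores ($B>\ell^{1/2+\gamma}$):** Now $\|W\|_F>B/2$. Put $\lambda=|w|\ell^{-1/2-\gamma/3}$. By (10), $\lambda\ge\ell^{\gamma/2}$ and $b\le\lambda\ell^{-\gamma}$. By property 2, the position of rank $r+1>K$ has score at least $\lambda\log r$ below the maximum.

Let $J$ be the set of positions within $\lambda/2$ of the maximum. Then $|J|\le K$, and

$$\sum_{s\notin J}\hat\alpha_s\le Ke^{-\lambda/2}+\sum_{r\ge K}r^{-\lambda},$$

which is negligible. By (11) and the Cauchy–Schwarz inequality,

$$\Big(\sum_{s\in J}h_s^2\Big)^{1/2}\ge(1-\gamma-o(1))\sqrt{2\log N}.$$

Gaussian tails and a union bound give $\delta_s\ge-\lambda/4$ on $J$, and $\delta_s\le(\lambda/4)\log r$ at every old rank $r+1>K$. Hence $J$ is contained in the top $K$ positions under $\tilde W$.

**Perturbing the Decoder:** The vector $(\tilde V-V)^\top u_y$ has law $N(0,b'^2I/d^2)$, and $b'/\sqrt d\le2\ell^{-\gamma}\sigma_V$. Its norm is therefore $o(\sigma_V)$. Its inner product with any independent vector of norm at most $2\sqrt d$ has standard deviation $o(\sigma_V)$.

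This applies to each $\bar x_s$ and, by Lemma 6(a), to $\sum_s\psi_s\bar x_s/|\psi|$. In the two cases above, the relevant statistic thus changes by a factor $1+o(1)$ and an additive $o(\sqrt\ell)$. One of the two alternatives in the definition of alignment still holds.

Finally, $\|\tilde V\|_{\rm op}\le3$. Lemma 6(c), applied to $\tilde W^\top$ and $\tilde V\tilde W^\top$, gives the condition $|\langle f,\hat w\rangle|\le d^{-1/3}$ for all but $o(T)$ of these sequences. The expected number of aligned sequences is therefore $(1-o(1))T$.

**The Final Count:** There are only $O(\log^2\ell)$ possible pairs $(B,B')$, so w.h.p. Lemma 7 holds for all of them. Together with (12), it gives

$$\big((1-2\gamma)^2-o(1)\big)\,T\log N\le\big(1+6\gamma+o(1)\big)\frac{d^2}2\log\ell+2T.$$

Choose $\gamma$ so that $1+6\gamma<(1+\varepsilon)(1-2\gamma)^2$. The inequality then contradicts $T\ge(1+\varepsilon)T^\star$. ∎

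**Table 1:** Comparison of capacity results on random embeddings.

| Work | Setting | Associations stored | Upper bound |
|---|---|---|---|
| Source paper | One head, designated position, polynomial $S,N$ | $\Omega(d^2/\log d)$ | Left open |
| Barnfield et al. (2026) | Linear memory, Gaussian embeddings, $N=T$ | $(1-\varepsilon)d^2/(2\log T)$ | Matching |
| Giorlandino et al. (2026) | Linear memory, $T$ independent Gaussian candidates per cue | $(1-\varepsilon)d^2/(2\log T)$ | Matching |
| This paper | One head, chosen positions, regime (1) | $(1-\varepsilon)d^2\log\log d/(2\log N)$, in polynomial time | Matching for well-conditioned heads |
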